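# Recovering Private Types from Monotone No-Regret Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what one path of play reveals about the private types of a player who has no internal regret. Types are scalar and drawn independently each period, actions lie in an interval, and payoffs are known, smooth, and affine in the type. For a class of concave games that includes linear and logit pricing examples, we construct an observable statistic that measures the error made in imputing the hidden types. It is valid for every no-regret algorithm. Minimizing a penalized version recovers the realized types, in mean square, whenever the player uses strictly monotone rules that change slowly or come from a deterministic program. Play need not converge or approach best responses. On such data, the type distribution is point identified among *all* no-regret processes. For gradient learners whose type density is bounded above and away from zero, a rolling-window estimator has mean squared error $O(N^{-1/3})$. We also show that the limiting time average of play does not identify the type distribution, and that no estimator is consistent for unrestricted no-regret play.

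**Keywords:** Empirical Games; Learning in Games; Regret Minimization; Point Identification.

**JEL Classification:** C14; C57; C73; L13.

## 1 Introduction

Equilibrium methods convert each observed bid or price into the value or cost behind it (Guerre, Perrigne, and Vuong, 2000). Regret-based methods were developed for markets in which equilibrium is implausible, and they deliver much less. Lomys, Magnolfi, and Roncoroni (2021, hereafter LMR) assume only that each type of each player has small internal regret. They show that the time average of play approaches the set of approximate Bayes correlated equilibria, and they obtain bounds on the distribution of types.

Is this loss of precision the unavoidable cost of dropping equilibrium? There is a reason to think so. No regret restricts averages over the periods in which a player has a given type, and the researcher does not know which periods these are. A high price may reflect a high cost or a passing state of the seller's algorithm. If play never settles down, the ambiguity persists.

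In this paper, we show that the order of the observations can resolve it. We consider a player whose scalar type is drawn independently each period, as in LMR's illustration and application. Actions lie in an interval. Payoffs are known, smooth, and affine in the type. Opponents may behave arbitrarily. The main results also use a concavity condition that we call regularity. It holds in LMR's logit example, at their parameter values, once intermediate prices are allowed. We proceed in two steps.

First, we show that *the researcher can observe her own estimation error*. Suppose she conjectures how the player's monotone rule moves over time and uses the conjecture to impute types. We construct a statistic of the observed actions that equals a distance between imputed and true types, up to regret and sampling error (Lemma 2 and Theorem 1). The conjecture may be wrong. The player may randomize, use non-monotone rules, or have information that the researcher lacks.

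Second, we use the statistic to choose among conjectures. This gives an estimator and an observable error bound that is valid for every no-regret algorithm (Theorem 2). The bound vanishes whenever play is *simple*: the player uses strictly monotone rules that change slowly or come from a deterministic program. Online gradient ascent is one example. The realized types are then recovered in mean square, even if play cycles forever and stays away from best responses. Moreover, the researcher need not assume simplicity. If the data come from simple no-regret play, every other no-regret explanation of them has the same type distribution (Corollary 1).

Some restriction on play is necessary. In a linear pricing game, time averages always identify the mean and the variance of costs. Yet there are data under which all small smooth perturbations that preserve these two moments are observationally equivalent (Theorem 3). Finally, for rules that drift at rate $n^{-1/2}$ and type densities bounded above and away from zero, we give an explicit estimator with the optimal rate of convergence (Theorem 4).

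### 1.1 Related Literature

Nekipelov, Syrgkanis, and Tardos (2015) introduced regret-based inference for a bidder with a fixed value. Nisan and Noti (2017) evaluate it experimentally, Hartline, Long, and Zhang (2024) use calibrated regret to audit a seller with a fixed cost, and Hartline (2026) surveys the area. With a fixed type, there is no need to determine which periods share a type. LMR and Lomys and Magnolfi (2024) allow types to vary and obtain bounds. They are the closest work, and their model is more general than ours. Zhang, Lin, Chen, and Sandholm (2025) recover utilities by paying the learners. Petriconi, Menet, and Vernade (2026) recover beliefs within a specified family of bandit algorithms. Our researcher is passive, and her error bound does not depend on the algorithm.

Several ingredients are known. Hartline, Syrgkanis, and Tardos (2015) and Fujii (2023) show that independent type draws restrict the limits of learning beyond obedience. Bergemann and Morris (2013) derive moment restrictions from obedience in quadratic games. Ahunbay and Bichler (2024) use duality and monotone rearrangement to bound the distance of learning outcomes from equilibrium in auctions with known priors. The telescoping argument in Proposition 1 appears in Ahunbay (2024). Our imputation combines first-order inversion with the use of ranks to control for an unobservable (Imbens and Newey, 2009). Estimating an unobservable loss is the idea of Stein (1981), and our complexity penalty follows Barron and Cover (1991). To our knowledge, the loss identity and its consequences for identification are new.

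### 1.2 Road Map

Section 2 sets up the model. Section 3 shows that the imputation error is observable. Section 4 contains the identification and estimation results. Section 5 discusses their scope, and Section 6 concludes. The Appendices contain all proofs.

## 2 Model

### 2.1 Basic Setup

We study one player at a time. In period $n$, he has a private type $t_n\in[0,1]$, takes an action $a_n\in[0,1]$, and receives $u(a_n,z_n,t_n)$. The *environment* $z_n$ lies in a measurable space and collects his opponents' actions and any demand shifters. Other compact intervals of types or actions are covered by rescaling.

**Assumption 1.** *There are a filtration $(\mathcal F_n)$ and a distribution $F$ on $[0,1]$ such that, for all $n$:*

1. *$z_n$ is $\mathcal F_n$-measurable;*
2. *$t_n$ has distribution $F$ and is independent of $\mathcal F_n$;*
3. *$(t_n,a_n)$ is $\mathcal F_{n+1}$-measurable.*

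The assumption holds for every player in a repeated simultaneous-move game whose private types are independent across players and i.i.d. over time. The environment may be non-stationary and may react to past play. The player may know anything about $z_n$.

**Assumption 2.** *The payoff $u$ is measurable and differentiable in $a$, with marginal payoff*
$$m(a,z,t):=\partial_a u(a,z,t)=tX(a,z)-P(a,z).$$
*For some $L\ge1$, the functions $X$ and $P$ are bounded in absolute value by $L$ and are $L$-Lipschitz in $a$. Moreover, $X\ge 1/L$, $m(0,z,t)\ge 1/L$, and $m(1,z,t)\le -1/L$.*

Thus, higher types prefer higher actions, and optimal actions are interior. By the *slopes* of a function we mean its difference quotients.

**Definition 1** (Regular Game). *The game is regular if, for all $z$ and all $t,a'\in[0,1]$, the functions $a\mapsto -m(a,z,t)$ and $a\mapsto(a-a')X(a,z)$ have slopes at least $1/L$.*

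The first requirement is strong concavity. The second is automatic when $X$ does not depend on $a$, as in Cournot competition with a private constant marginal cost.

**Notation.** Fix $\kappa\in(0,1/(2L^2)]$ and let $\Lambda:=3/\kappa^2$. The letters $C$ and $c$ denote positive constants that depend only on $L$ and $\kappa$ and may change from line to line. We write $\langle x_n\rangle:=N^{-1}\sum_{n=1}^N x_n$. We denote by $[x]$ the projection of $x$ onto $[0,1]$, by $\|\cdot\|$ the supremum norm, and by $W$ the 1-Wasserstein distance.

### 2.2 Econometric Problem

The researcher knows $u$ and observes the ordered sample $(a_n,z_n)_{n=1}^N$. This corresponds to LMR's dataset D1. She wants to recover $F$ and the realized types $t_1,\dots,t_N$. She imposes no parametric form on $F$.

### 2.3 Illustration: Two Pricing Games

In the *logit game*, a seller with cost in $[0,6]$ sets a price $p\in[3,10]$. Against a rival price $p'$, he sells with probability $e^{-p/3}/(1+e^{-p/3}+e^{-p'/3})$. This is LMR's specification with the interval $[3,10]$ in place of its endpoints. Appendix B shows that the game is regular when the action is $e^{-p/3}$ and the type is minus the cost.

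In the *linear game*, demand is linear in the seller's own price, and its intercept depends on the environment. After changing units and dropping a term that does not depend on the price,
$$u(a,z,t)=(t+z)a-a^2/2,\qquad t,z\in[0,1],\quad a\in[-1,3].$$
After rescaling $a$, this game is regular with $L=16$. We discuss it in the units above.

## 3 Asymptotic ε-Regret and Observable Errors

In this section, we first define regret. Next, we show how it makes the error of an imputation observable.

### 3.1 Regrets and the Asymptotic ε-Regret Property

**Definition 2** (Asymptotic ε-Regret). *The player's internal regret is*
$$R_N:=\sup_\psi\ \big\langle u(\psi(a_n,t_n),z_n,t_n)-u(a_n,z_n,t_n)\big\rangle,$$
*where $\psi:[0,1]^2\to[0,1]$ ranges over functions that are 2-Lipschitz in each argument. Play has the ε-AR property if $\limsup_N R_N\le\varepsilon$ almost surely.*

This adapts LMR's condition to a continuum of actions. Section 5.1 gives the exact link. We need only a first-order consequence. Let $m_n:=m(a_n,z_n,t_n)$ and
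$$\rho_N:=|\langle a_nm_n\rangle|+\sup_\phi|\langle \phi(t_n)m_n\rangle|,\tag{1}$$
where $\phi:[0,1]\to[-1,1]$ ranges over 1-Lipschitz functions.

**Lemma 1.** *Under Assumption 2, $\rho_N\le7\sqrt{LR_N}$.*

### 3.2 Observability of the Imputation Error

Let $\mathcal B$ be the set of increasing bijections of $[0,1]$ with slopes in $[1/\Lambda,\Lambda]$.

**Definition 3** (Conjecture). *A conjecture is a sequence $\beta=(\beta_n)$ in which each $\beta_n\in\mathcal B$ is a measurable function of $(a_1,\dots,a_{n-1},z_1,\dots,z_n)$.*

The interpretation is that the type with label $v$ plays $\beta_n(v)$ in period $n$. A conjecture does not say which type carries which label. We assign to label $v$ the type whose first-order condition holds on average along the path $(\beta_n(v))_n$, and we impute types accordingly:
$$Q(v):=\frac{\langle P(\beta_n(v),z_n)\rangle}{\langle X(\beta_n(v),z_n)\rangle},\qquad \hat t_n:=\big[Q(\beta_n^{-1}(a_n))\big].\tag{2}$$
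The *error* and the *misfit* of $\beta$ are
$$S_N(\beta):=\langle(\hat t_n-t_n)^2\rangle,\qquad M_N(\beta):=\min_\lambda\big\langle(a_n-\beta_n(\lambda(t_n)))^2\big\rangle,$$
where $\lambda:[0,1]\to[0,1]$ ranges over $\Lambda$-Lipschitz labelings. Both depend on the hidden types.

We now construct an observable counterpart. In a regular game, each $t\in[0,1]$ has a unique label $v(t)$ with $Q(v(t))=t$ (Appendix A.2). Define the fitted rules and their weighted average by
$$\alpha_n(t):=\beta_n(v(t)),\qquad g(t):=\frac{\langle\alpha_n(t)X(\alpha_n(t),z_n)\rangle}{\langle X(\alpha_n(t),z_n)\rangle}.$$
The marginal gain from moving an action toward $g(t)$ is
$$\Psi_n(a,t):=(g(t)-a)\,m(a,z_n,t).$$
Let $k_n:=\partial_t\Psi_n$ and $B_n(t):=\int_0^tk_n(\alpha_n(s),s)\,ds$.

**Definition 4** (Error Statistic). *The error statistic of $\beta$ is*
$$D_N(\beta):=\big\langle B_n(\hat t_n)-\Psi_n(a_n,\hat t_n)\big\rangle .$$

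The statistic is a function of the data alone. We write $D_N^+$ for its positive part.

**Lemma 2** (Loss Identity). *Suppose Assumption 2 holds and the game is regular. For every conjecture and every path of play, $\langle B_n(t)\rangle=0$ for all $t$. Moreover, there are numbers $\ell_n$ with*
$$c(\hat t_n-t_n)^2\le \ell_n\le C(a_n-\alpha_n(t_n))^2\tag{3}$$
*such that*
$$\langle\ell_n\rangle=D_N(\beta)+\langle\Psi_n(a_n,t_n)\rangle-\langle B_n(t_n)\rangle.\tag{4}$$

The hidden types enter the right-hand side of (4) through two terms. The first is a marginal regret, which the player drives to zero. The second evaluates functions that average to zero at independently drawn types, so it is sampling noise. The inequalities (3) hold because $\Psi_n$ is submodular. In the language of optimal transport, $B_n$ is a dual potential for the monotone assignment $\alpha_n$.

**Theorem 1** (Observable Errors). *Suppose Assumptions 1 and 2 hold. Fix a conjecture $\beta$, a sample size $N$, and $\delta\in(0,1)$, and let $\tau:=\sqrt{\log(2/\delta)/N}$. With probability at least $1-\delta$, the following hold.*

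1. *$S_N(\beta)\le C\,(M_N(\beta)+\rho_N+\tau)$.*
2. *If the game is regular, then*
$$S_N(\beta)\le C\,(D_N^+(\beta)+\rho_N+\tau)\qquad\text{and}\qquad D_N^+(\beta)\le C\,(M_N(\beta)+\rho_N+\tau).$$

By part 1, a good conjecture recovers the types of a player with small regret. By part 2, the researcher can recognize success: a good conjecture has a small statistic, and a small statistic guarantees a small error.

### 3.3 Illustration: Two Pricing Games

In the linear game, suppose the fitted rules are $\alpha_n(t)=t+y_n$ and the projection in (2) never binds. Then $\hat t_n=a_n-y_n$ and $\ell_n=(\hat t_n-t_n)^2$. In terms of sample moments,
$$D_N=\operatorname{Var}(\hat t_n)-\operatorname{Cov}(a_n,\,a_n-z_n).$$
Under no regret, the covariance converges to the variance of true costs (Theorem 3). The identity therefore says that the error equals the excess variance of imputed costs. Lemma 2 is the nonlinear form of this observation.

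## 4 Econometrics

### 4.1 Identification and Estimation

#### 4.1.1 Simple Play

A *monotone rule* is a function $\sigma:[0,1]\to[\kappa,1-\kappa]$ with slopes in $[\kappa,1/\kappa]$. In a regular game, the best response to any belief about $z$ is a monotone rule (Appendix A.4). A *program* is a measurable map from private histories $(t_k,a_k,z_k)_{k<n}$ to monotone rules. Fix any countable list of programs, such as all those that can be written in a given programming language.

**Definition 5** (Simple Play). *Play is simple if, almost surely, at least one of the following holds.*

1. *(Slow play.) There are monotone rules $\sigma_n$ with $\langle(a_n-\sigma_n(t_n))^2\rangle\to0$ and $\langle\|\sigma_{n+1}-\sigma_n\|\rangle\to0$.*
2. *(Programmed play.) $a_n=\sigma_n(t_n)$ for all $n$, where the rules $\sigma_n$ come from one program on the list.*

Slow play allows vanishing step sizes, infrequent large revisions, and vanishing experimentation. Programmed play allows large revisions in every period. Neither requires convergence.

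**Proposition 1** (Gradient Ascent). *Suppose Assumptions 1 and 2 hold and the game is regular. Let $a_n=\sigma_n(t_n)$, where $\sigma_1$ is a fixed monotone rule and*
$$\sigma_{n+1}(t)=\sigma_n(t)+\eta_n\,m(\sigma_n(t),z_n,t).$$
*If the deterministic steps satisfy $1/(2L)\ge\eta_n\downarrow0$ and $n\eta_n\to\infty$, then every $\sigma_n$ is a monotone rule, and play is slow and 0-AR. If $\eta_n=1/(2L\sqrt n)$, then also $\|\sigma_{n+1}-\sigma_n\|\le n^{-1/2}$ and $\mathbb E\rho_N\le CN^{-1/2}$.*

#### 4.1.2 Recovering Types

Let $\mathcal C$ be the set of functions $\sigma:[0,1]\to[\kappa,1-\kappa]$ with slopes in $[\kappa^2,\kappa^{-2}]$. It contains all monotone rules. Each $\sigma\in\mathcal C$ has an extension $\tilde\sigma\in\mathcal B$ that satisfies $\tilde\sigma((1+t)/3)=\sigma(t)$ and is affine on the two outer thirds of $[0,1]$.

For each integer $j\ge1$, choose a $1/j$-net $\mathcal B_j\subset\mathcal B$ in the supremum norm with $\log|\mathcal B_j|\le Cj$. The researcher considers two kinds of conjectures, each with a complexity $K(\beta)$.

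- *Block conjectures.* For integers $j,b\ge1$, take every deterministic sequence $(\beta_n)_{n\le N}$ in $\mathcal B_j$ that is constant on consecutive blocks of $b$ periods. Set $K(\beta):=j+b+\lceil N/b\rceil\log|\mathcal B_j|$.
- *Program conjectures.* Run the $i$-th program on the data, replacing each past type $t_k$ by the point that minimizes $|\sigma_k(\cdot)-a_k|$, where $\sigma_k$ is the program's own earlier output. Set $\beta_n:=\tilde\sigma_n$ and $K(\beta):=i$.

**Definition 6** (Estimator). *Let $\hat\beta$ attain*
$$r_N:=\min_\beta\Big\{D_N^+(\beta)+\sqrt{K(\beta)/N}\Big\},$$
*with ties broken in a fixed order. The estimated types are given by (2) with $\beta=\hat\beta$, and $\hat F_N$ is their empirical distribution.*

The minimum exists because only finitely many conjectures have complexity below any given bound.

**Theorem 2** (Properties of the Estimator). *Suppose Assumptions 1 and 2 hold and the game is regular. Let $e_N:=\rho_N+\sqrt{(\log N)/N}$. The following hold almost surely.*

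1. *For all large $N$, $\;S_N(\hat\beta)+W(\hat F_N,F)^2\le C\,(r_N+e_N)$.*
2. *For all large $N$, $\;r_N\le C\min_\beta\{M_N(\beta)+\sqrt{K(\beta)/N}\}+Ce_N$.*
3. *If play is simple and 0-AR, then $r_N\to0$, $S_N(\hat\beta)\to0$, and $W(\hat F_N,F)\to0$.*

Part 1 gives a set estimator with the same coverage property as LMR's. Under ε-AR alone, for any $\varepsilon'>\varepsilon$, the ball
$$\big\{F':W(\hat F_N,F')^2\le C(r_N+\sqrt{\varepsilon'})\big\}$$
almost surely contains $F$ for all large $N$. Part 2 bounds its radius by the penalized misfit of the best conjecture, although misfit cannot be computed without the types. Together, the three parts give identification.

**Corollary 1** (Point Identification). *Fix a regular game satisfying Assumption 2. Suppose two processes satisfy Assumption 1 and 0-AR, have type distributions $F$ and $F'$, and induce the same law of $(a_n,z_n)_{n\ge1}$. If one of them is simple, then $F=F'$.*

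The other process is otherwise arbitrary. Hence, at any data generated by simple no-regret play, the identified set of the whole no-regret model is a single point.

### 4.2 Theoretical Limits

**Theorem 3** (Limits of Identification). *Consider the linear game under Assumption 1.*

1. *Under 0-AR, almost surely, $\langle a_n-z_n\rangle$ converges to the mean of $F$, and $\langle a_n(a_n-z_n)\rangle-\langle a_n\rangle\langle a_n-z_n\rangle$ converges to its variance.*
2. *Let $h$ be smooth with compact support in $(0,1)$, and let $\int t^jh(t)\,dt=0$ for $j=0,1,2$. For all sufficiently small $|\gamma|$, the type density $1+\gamma h$ is compatible with each of the following:*

   *(a) slow 0-AR play in which the empirical distribution of $(a_n,z_n)$ converges almost surely to a limit that does not depend on $(\gamma,h)$;*

   *(b) 0-AR play that uses a monotone rule in every period and in which the law of $(a_n,z_n)_{n\ge1}$ does not depend on $(\gamma,h)$.*

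The limiting time average cannot separate the distributions in part 2(a), whereas Theorem 2 recovers each of them from ordered data. Part 2(b) shows that no estimator is consistent for all no-regret play, even with monotone rules. In such cases, Theorem 2 warns the researcher because $r_N$ does not vanish.

### 4.3 Computation

Definition 6 involves an exhaustive search and serves mainly to establish identification. For slow learners, one explicit conjecture can replace the search.

For $n\ge2$, take the empirical quantile function of the previous $w_n:=\lfloor(n-1)^{1/3}\rfloor$ actions. Let $\hat q_n$ be its $L^2$ projection onto the closed convex set $\mathcal C$, and fix any $\hat q_1\in\mathcal C$. The *rolling-window conjecture* sets $\beta_n$ equal to the extension of $\hat q_n$. Formula (2) then gives the estimated types. In a regular game, Theorem 1 bounds their error in terms of $D_N$, whether or not play is slow.

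**Theorem 4** (Rate of Convergence). *Consider processes that satisfy Assumptions 1 and 2 and the following conditions: $F$ has a density with values in $[\kappa,1/\kappa]$, and $a_n=\sigma_n(t_n)$ for $\mathcal F_n$-measurable monotone rules with $\|\sigma_{n+1}-\sigma_n\|\le n^{-1/2}$.*

1. *For the rolling-window conjecture, $\mathbb ES_N\le C(N^{-1/3}+\mathbb E\rho_N)$. Regularity is not required.*
2. *In the linear game, for every large $N$, there is such a process with $\mathbb E\rho_N\le CN^{-1/2}$ under which every estimator of the types has $\mathbb E\langle(\hat t_n-t_n)^2\rangle\ge cN^{-1/3}$.*

By Proposition 1, gradient ascent with steps $1/(2L\sqrt n)$ in a regular game gives $\mathbb ES_N\le CN^{-1/3}$ for these type distributions, however the opponents behave.

### 4.4 Illustration: Two Pricing Games

Consider the linear game with uniform costs. The seller runs gradient ascent from $\sigma_1(t)=t+1/2$ with steps $\eta_n=1/(2\sqrt n)$. Let $s_n:=\sum_{k<n}\eta_k$, and let the environment cycle according to $z_n=(1+\cos s_n)/2$. Appendix B shows that
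$$a_n=t_n+\tfrac12+\tfrac14(\cos s_n+\sin s_n)+o(1).\tag{5}$$
The seller follows the cycle with a permanent lag, and the covariance between $a_n$ and $z_n$ converges to $1/16$. Treating prices as best responses to the average environment imputes costs with limiting mean squared error $1/16$. Treating them as best responses to the current environment also gives $1/16$. For comparison, the variance of costs is $1/12$. The rolling-window estimator has mean squared error $O(N^{-1/3})$.

## 5 Additional Results and Discussion

### 5.1 Finite Grids and Estimated Demand

Suppose $F$ has finite support, actions lie on a grid of mesh $\Delta$ that contains $0$ and $1$, and LMR's condition holds with tolerances $\varepsilon(a,a',t)$. Since $m$ is $2L$-Lipschitz in $a$, the payoff of any action exceeds the linear interpolation of its grid neighbors' payoffs by at most $L\Delta^2/4$. Hence Definition 2 holds with
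$$\varepsilon=\sum_{a,t}\max_{a'}\varepsilon(a,a',t)+L\Delta^2/4,$$
and our error bounds apply.

The bounds also tolerate error in the payoff function. Suppose the researcher uses a regular specification whose marginal payoff is uniformly within $\zeta$ of the truth. Then (1) changes by at most $2\zeta$, so Theorem 1 and parts 1 and 2 of Theorem 2 hold with $\rho_N+2\zeta$ in place of $\rho_N$.

### 5.2 Scope

Our results do not cover serially correlated or multidimensional types, discontinuous payoffs, or players known only to have no external regret. We do not know the weakest condition on payoffs under which Corollary 1 holds.

## 6 Conclusion

In regular games with independently drawn types, no internal regret makes the error of a monotone imputation observable. The researcher can therefore select among descriptions of learning without knowing the algorithm. When play is simple, this recovers the types behind individual observations, as equilibrium methods do, without requiring play to approach an equilibrium.

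## A Proofs for Sections 3 and 4

We repeatedly use that $|m|\le2L$ and that $m$ is $2L$-Lipschitz in $a$.

### A.1 Proof of Lemma 1

Let $\varphi(a,t)$ be $\pm a$ or $\pm\phi(t)$, with $\phi$ as in (1). For $\eta\in(0,1]$, the modification $\psi:=[a+\eta\varphi]$ is admissible in Definition 2, and
$$u(\psi,z,t)-u(a,z,t)\ge(\psi-a)m-L\eta^2.$$
Let $x:=a+\eta\varphi-\psi$, so that $|x|\le\eta$. If $x>0$, then $a>1-\eta$, and so $m\le2L\eta$. If $x<0$, then $a<\eta$, and so $m\ge-2L\eta$. In all cases, $xm\le2L\eta^2$. Therefore
$$\langle\varphi(a_n,t_n)m_n\rangle\le R_N/\eta+3L\eta .$$
Since $0\le R_N\le2L$, we may take $\eta=\sqrt{R_N/(3L)}$, or let $\eta\to0$ if $R_N=0$. Each term in (1) is then at most $2\sqrt{3LR_N}$. ∎

### A.2 Proof of Lemma 2

*The fitted rules.* Let $\bar X(v):=\langle X(\beta_n(v),z_n)\rangle\in[1/L,L]$ and
$$H(v,t):=\langle m(\beta_n(v),z_n,t)\rangle=\bar X(v)\,(t-Q(v)).\tag{6}$$
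For $t\in[0,1]$, we have $H(0,t)>0>H(1,t)$, and $H(\cdot,t)$ has slopes in $[-2L\Lambda,-1/(L\Lambda)]$. Thus it has a unique root $v(t)$. Since $\partial_tH=\bar X$, the function $v(\cdot)$ has slopes in $[c,C]$, and so does each $\alpha_n$. Evaluating (6) at $v_n:=\beta_n^{-1}(a_n)$ gives
$$\operatorname{sign}(\alpha_n(s)-a_n)=\operatorname{sign}(v(s)-v_n)=\operatorname{sign}(s-Q(v_n))\quad\text{for all } s\in[0,1].\tag{7}$$

*Submodularity.* The function $g$ is $C$-Lipschitz with values in $[0,1]$. For $t'>t$, the second regularity condition gives
$$\langle(\alpha_n(t')-g(t))X(\alpha_n(t'),z_n)\rangle\ge\langle(\alpha_n(t)-g(t))X(\alpha_n(t),z_n)\rangle=0.$$
Hence $g$ is nondecreasing. For almost every $s$,
$$k_n(a,s)=g'(s)\,m(a,z_n,s)+(g(s)-a)X(a,z_n).\tag{8}$$
By both regularity conditions, $k_n(\cdot,s)$ has slopes in $[-C,-1/L]$.

At $a=\alpha_n(s)$, the first term of (8) averages to $g'(s)H(v(s),s)=0$. The second averages to zero by the definition of $g$. Hence $\langle B_n(t)\rangle=0$ for all $t$.

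*The identity.* Define
$$\ell_n:=\int_{\hat t_n}^{t_n}\big(k_n(a_n,s)-k_n(\alpha_n(s),s)\big)\,ds=\Psi_n(a_n,t_n)-\Psi_n(a_n,\hat t_n)-B_n(t_n)+B_n(\hat t_n).$$
Averaging gives (4).

Suppose $t_n>\hat t_n$. Then $\hat t_n<1$, so $\hat t_n\ge Q(v_n)$, and (7) gives $\alpha_n(\hat t_n)\ge a_n$. For $s\in[\hat t_n,t_n]$, it follows that
$$c(s-\hat t_n)\le\alpha_n(s)-a_n\le\alpha_n(t_n)-a_n .$$
The integrand in $\ell_n$ lies between $(\alpha_n(s)-a_n)/L$ and $C(\alpha_n(s)-a_n)$. Integrating, and using $t_n-\hat t_n\le C(\alpha_n(t_n)-a_n)$, gives (3). The case $t_n<\hat t_n$ is symmetric, and $\ell_n=0$ if $t_n=\hat t_n$. ∎

### A.3 Proof of Theorem 1

The functions $v$ and $g$ depend on the whole sample, so we need a uniform law of large numbers.

**Lemma 3.** *Let $\Pi$ be a fixed set of pairs of functions on $[0,1]$ that are bounded by $C$ and $C$-Lipschitz. For $p\in\Pi$, let $f_n(\cdot\,;p)$ be an $\mathcal F_n$-measurable random function with $\|f_n(\cdot\,;p)\|\le C$ and $\|f_n(\cdot\,;p)-f_n(\cdot\,;p')\|\le C\|p-p'\|$. Under Assumption 1, with probability at least $1-\delta$,*
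$$\sup_{p\in\Pi}\Big|\Big\langle f_n(t_n;p)-\int f_n(t;p)\,dF(t)\Big\rangle\Big|\le C\tau.$$

*Proof.* Let $Z_p$ be $\sqrt N$ times the average in the display. Its summands are martingale differences. By the Azuma–Hoeffding inequality,
$$\mathbb P(|Z_p-Z_{p'}|>x)\le2\exp\big(-cx^2/\|p-p'\|^2\big).$$
For a process with such increments, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-x^2}$,
$$\sup_{p,p'}|Z_p-Z_{p'}|\le C\Big(\int_0^{\operatorname{diam}\Pi}\sqrt{\log\mathcal N(r)}\,dr+x\operatorname{diam}\Pi\Big),$$
where $\mathcal N(r)$ is the covering number of $\Pi$ at radius $r$. For bounded Lipschitz functions on an interval, $\log\mathcal N(r)\le C/r$, so the integral is at most $C$. Bounding $Z_p$ at one point by the Azuma–Hoeffding inequality completes the proof. ∎

We apply Lemma 3, with $\delta/3$ in place of $\delta$, to three families:

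1. $d(t)\,m(\beta_n(\lambda(t)),z_n,t)$, indexed by $(d,\lambda)$;
2. $d(t)^2$, indexed by $d$;
3. $\int_0^t k_n(\beta_n(v(s)),s)\,ds$, with $k_n$ as in (8), indexed by $(v,g)$.

Here the indices range over all deterministic $C$-Lipschitz functions, with $|d|\le C$ and with $\lambda,v,g$ taking values in $[0,1]$. The only hypothesis that is not immediate is Lipschitz dependence on $g$ in the third family. It follows from integrating $\int_0^t g'(s)\,m(\beta_n(v(s)),z_n,s)\,ds$ by parts, because the second factor is bounded and Lipschitz in $s$. We work on the event where all three conclusions hold.

**Proof of part 1.** Let $\lambda$ attain $M_N:=M_N(\beta)$. Set $d(t):=t-Q(\lambda(t))$ and $V:=\langle d(t_n)^2\rangle$. Both $Q$ and $d$ are bounded by $C$ and $C$-Lipschitz. Identity (6), which does not use regularity, gives $d(t)^2\le L\,d(t)H(\lambda(t),t)$. Using the second family and then the first,
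$$V\le L\Big\langle\int d(t)\,m(\beta_n(\lambda(t)),z_n,t)\,dF(t)\Big\rangle+C\tau\le L\big\langle d(t_n)\,m(\beta_n(\lambda(t_n)),z_n,t_n)\big\rangle+C\tau .$$
By the Cauchy–Schwarz inequality, replacing $\beta_n(\lambda(t_n))$ by $a_n$ changes the last average by at most $2L\sqrt{VM_N}$. After the replacement, the average is at most $C\rho_N$ by (1). Thus $V\le C(\sqrt{VM_N}+\rho_N+\tau)$, which implies
$$V\le C(M_N+\rho_N+\tau).\tag{9}$$
Finally,
$$|t_n-\hat t_n|\le|t_n-Q(\beta_n^{-1}(a_n))|\le|d(t_n)|+C|a_n-\beta_n(\lambda(t_n))|.$$
Squaring and averaging gives the claim.

**Proof of part 2.** By (1), $|\langle\Psi_n(a_n,t_n)\rangle|\le C\rho_N$. Since $\langle B_n(t)\rangle=0$ for all $t$, the third family gives $|\langle B_n(t_n)\rangle|\le C\tau$. Hence, by (4),
$$|\langle\ell_n\rangle-D_N(\beta)|\le C(\rho_N+\tau).$$
The lower bound in (3) now gives the first inequality.

For the second, the slopes of $H(\cdot,t)$ give $|v(t)-\lambda(t)|\le C|H(\lambda(t),t)|\le C|d(t)|$. Therefore
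$$|a_n-\alpha_n(t_n)|\le|a_n-\beta_n(\lambda(t_n))|+C|d(t_n)|.$$
By the upper bound in (3), $\langle\ell_n\rangle\le C(M_N+V)$. Apply (9). ∎

### A.4 Proof of Proposition 1

*Monotonicity.* By Assumption 2 and the choice of $\kappa$, $m(\kappa,z,t)\ge0\ge m(1-\kappa,z,t)$. By regularity, for all $a,a'$ and $t'>t$,
$$m(a',z,t')-m(a,z,t)=-\mu\,(a'-a)+x\,(t'-t)$$
for some $\mu\in[1/L,2L]$ and $x\in[1/L,L]$. Note that $x/\mu\in[\kappa,1/\kappa]$. These properties survive averaging over $z$, so best responses are monotone rules.

The map $a\mapsto a+\eta_nm(a,z,t)$ is nondecreasing, and hence preserves $[\kappa,1-\kappa]$. If $\sigma_n$ has slope $s$ between $t$ and $t'$, then $\sigma_{n+1}$ has slope $(1-\eta_n\mu)s+\eta_n\mu\,(x/\mu)$. This is a convex combination of $s$ and $x/\mu$. By induction, every $\sigma_n$ is a monotone rule. Also, $\|\sigma_{n+1}-\sigma_n\|\le2L\eta_n$, so play is slow.

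*Regret.* Let $\varphi(a,t)$ be continuous, bounded by 1, and 3-Lipschitz in $a$. Set $\Phi(a,t):=\int_0^a\varphi(x,t)\,dx$ and $f_n(t):=\varphi(\sigma_n(t),t)\,m(\sigma_n(t),z_n,t)$. Then
$$\big|\Phi(\sigma_{n+1}(t),t)-\Phi(\sigma_n(t),t)-\eta_nf_n(t)\big|\le C\eta_n^2 .$$
Dividing by $\eta_n$ and summing by parts gives
$$\sup_t|\langle f_n(t)\rangle|\le\frac{2}{N\eta_N}+C\langle\eta_n\rangle\to0.\tag{10}$$
By the strong law for bounded martingale differences, $\langle f_n(t_n)\rangle\to0$ almost surely.

Take $\varphi=\psi-a$. By concavity, the average gain from $\psi$ is at most $\langle f_n(t_n)\rangle$. The gain is Lipschitz in $\psi$, and the admissible modifications form a compact set in the supremum norm. Hence $R_N\to0$ almost surely.

If $\eta_n=1/(2L\sqrt n)$, the bound in (10) is at most $CN^{-1/2}$. Apply it with $\varphi=a$ and $\varphi=\phi(t)$, use Lemma 3, and integrate the tail bound. This gives $\mathbb E\rho_N\le CN^{-1/2}$. ∎

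### A.5 Proofs of Theorem 2 and Corollary 1

**Proof of parts 1 and 2.** The complexities satisfy
$$\sum_\beta e^{-K(\beta)}\le(e-1)^{-2}+(e-1)^{-1}<1.$$
Apply Theorem 1 to each conjecture with $\delta=N^{-2}e^{-K(\beta)}$. By the union bound and the Borel–Cantelli lemma, almost surely, for all large $N$ and all $\beta$,
$$S_N(\beta)\le C\big(D_N^+(\beta)+\sqrt{K(\beta)/N}+e_N\big),\qquad D_N^+(\beta)\le C\big(M_N(\beta)+\sqrt{K(\beta)/N}+e_N\big).$$
The second inequality gives part 2. The first, at $\hat\beta$, gives the bound on $S_N(\hat\beta)$.

Let $F_N$ be the empirical distribution of the true types. Then $W(\hat F_N,F)\le\sqrt{S_N(\hat\beta)}+\|F_N-F\|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|F_N-F\|>x)\le2e^{-2Nx^2}$. Hence, almost surely, $\|F_N-F\|\le\sqrt{(\log N)/N}$ for all large $N$. This proves part 1.

**Proof of part 3.** By Lemma 1, $e_N\to0$. Suppose the player runs the $i$-th program. His rules are strictly increasing, so by induction the corresponding conjecture reproduces his past types and his current rule. With $\lambda(t)=(1+t)/3$, its misfit is zero. Part 2 gives $r_N\to0$.

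Suppose instead that play is slow. Fix $j$ and $b$. On each block, choose an element of $\mathcal B_j$ within $1/j$ of the extension of the block's first rule. Distances between rules are at most 1, so the same $\lambda$ gives
$$M_N(\beta)\le3\langle(a_n-\sigma_n(t_n))^2\rangle+3b\,\langle\|\sigma_{n+1}-\sigma_n\|\rangle+3/j^2 .$$
By part 2, $\limsup_N r_N\le C(j^{-2}+\sqrt{j/b})$. Let $b\to\infty$ and then $j\to\infty$. In both cases, part 1 gives the remaining conclusions. ∎

**Proof of Corollary 1.** Let the process with type distribution $F$ be simple. Under it, $r_N\to0$ and $\hat F_N\to F$ almost surely. These events depend only on the observables, so they also have probability one under the other process. Applying part 1 and Lemma 1 to that process gives $\hat F_N\to F'$. Hence $F=F'$. ∎

### A.6 Proof of Theorem 3

**Proof of part 1.** Here $m_n=t_n+z_n-a_n$. Write $\simeq$ for equality up to a term that vanishes almost surely. By Lemma 1, $\langle m_n\rangle\simeq\langle t_nm_n\rangle\simeq\langle a_nm_n\rangle\simeq0$. By Assumption 1 and the martingale strong law, $\langle t_nz_n\rangle\simeq\langle t_n\rangle\langle z_n\rangle$. Thus $\langle t_n\rangle\simeq\langle a_n-z_n\rangle$, and
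$$\langle t_n^2\rangle\simeq\langle t_na_n\rangle-\langle t_nz_n\rangle\simeq\langle a_n(a_n-z_n)\rangle-\langle a_n-z_n\rangle\langle z_n\rangle .$$
Subtracting $\langle t_n\rangle^2$ gives the formula for the variance.

**Proof of part 2.** *A family of distributions.* The moment conditions imply that $h=\chi'''$ for a smooth $\chi$ with compact support in $(0,1)$. Let $\omega$ be a smooth probability density with compact support in $(0,1)$ and mean $1/2$. Define
$$\Gamma(t,y):=\chi'(t)\omega(y)+2\chi(t)\omega'(y),\qquad J:=(\partial_t-\partial_y)^2\Gamma .$$
We have $\int\Gamma\,dy=\chi'$ and $\int(y-\frac12)\Gamma\,dy=-2\chi$. Integration by parts then gives
$$\int J\,dy=h(t),\qquad\int(y-\tfrac12)J\,dy=-2\chi''+2\chi''=0.\tag{11}$$
Along each line $t+y=a$, the function $J$ is the second derivative of a compactly supported function. Hence
$$\int J(a-y,y)\,dy=\int yJ(a-y,y)\,dy=0.\tag{12}$$

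For small $|\gamma|$, let $(t,y)$ have density $1+\gamma J$ on $[0,1]^2$. Given $(t,y)$, let $z\in\{0,1\}$ have mean $y$, and set $a:=t+y$. Call the resulting distribution $\nu$. It has three properties.

- By (11), $t$ has density $1+\gamma h$, and $z$ is a fair coin independent of $t$.
- By (12), the distribution of $(a,z)$ does not depend on $(\gamma,h)$.
- The marginal payoff satisfies $\mathbb E_\nu[m\mid a,t]=\mathbb E_\nu[z-y\mid t,y]=0$.

*Monotone rules.* Let $\pi_1(y):=y$, $\pi_0(y):=1-y$, and $w:=(1+\gamma J)/(1+\gamma h)$. Given $(t,z)$, the variable $y$ has density $2\pi_z(y)w(t,y)$. Let $G(y\mid t,z)$ be its distribution function and $Y(t,z,\xi)$ its $\xi$-quantile, for $\xi\in(0,1)$.

For small $|\gamma|$, we have $w\ge1/2$ and $|\partial_tw|\le1/2$. Integrating the density from $0$ when $z=1$, and from $1$ when $z=0$, gives $|\partial_tG|\le\pi_z(y)^2/2$. Also, $\partial_yG\ge\pi_z(y)$. By implicit differentiation, $|\partial_tY|\le1/2$. Thus $t\mapsto t+Y(t,z,\xi)$ has slopes in $[1/2,3/2]$ and values in $[0,2]$. After rescaling, it is a monotone rule.

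*The processes.* Redraw $z_n$ as a fair coin whenever $n$ is a perfect square, and hold it fixed otherwise. Let $a_n:=t_n+Y(t_n,z_n,\xi_n)$, where $\xi_n$ is uniform. In case (a), redraw $\xi_n$ only at perfect squares. In case (b), redraw it every period. All draws are independent.

In both cases, each $(a_n,z_n,t_n)$ is distributed according to $\nu$. The blocks between consecutive squares are independent and have lengths $2k+1$. By Hoeffding's inequality, the average of a function bounded by 1 over the first $k$ blocks deviates from its $\nu$-mean by more than $x$ with probability at most $2e^{-ckx^2}$. An incomplete last block is negligible. Hence the empirical distribution converges weakly to $\nu$ almost surely.

By concavity and the third property of $\nu$, no modification has a positive expected gain under $\nu$. Compactness of the set of modifications then gives 0-AR.

In case (a), the rule changes $O(\sqrt N)$ times in $N$ periods, so play is slow. In case (b), conditional on $(z_n)$, the actions are independent with distributions $\nu(da\mid z_n)$. Both claims now follow from the second property of $\nu$. ∎

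### A.7 Proof of Theorem 4

**Proof of part 1.** The variables $U_n:=F(t_n)$ are i.i.d. uniform, and $a_n=q_n(U_n)$ with $q_n:=\sigma_n\circ F^{-1}\in\mathcal C$. For $k$ in the window preceding $n$, we have $k\ge n/2$, and so
$$\|q_k-q_n\|\le Cw_nn^{-1/2}\le Cn^{-1/6}.$$
Let $\hat U_n$ be the empirical quantile function of the $U_k$ in the window. Order statistics are 1-Lipschitz in the supremum norm. Hence the empirical quantile function of the actions is uniformly within $Cn^{-1/6}$ of $q_n\circ\hat U_n$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\|\hat U_n-\mathrm{id}\|^2\le1/w_n$. Projection onto $\mathcal C$ does not increase the $L^2$ distance to $q_n$. Since $U_n$ is independent of $(q_n,\hat q_n)$,
$$\mathbb E(a_n-\hat q_n(U_n))^2=\mathbb E\int_0^1(q_n-\hat q_n)^2\le Cn^{-1/3}.$$
Taking $\lambda=(1+F)/3$ gives $\mathbb EM_N\le CN^{-1/3}$. The claim follows by integrating the tail bound in part 1 of Theorem 1.

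**Proof of part 2.** Let $F$ be uniform, $b:=\lceil N^{1/3}\rceil$, and $\gamma:=c_0b^{-1/2}$ for a small constant $c_0\le1/\pi$. Draw independent fair signs $\xi_0,\xi_1,\dots$. For $n\le N$, set
$$x_n:=\gamma\,\xi_{\lfloor n/b\rfloor}\,|\sin(\pi n/b)|,\qquad\sigma_n(t):=t+\tfrac12+x_nt(1-t),$$
and keep $x_n$ fixed after period $N$. Given the signs, let the $z_n\in\{0,1\}$ be independent with means $1/2+x_n/5$. The rules have slopes in $[1/2,3/2]$ and range $[1/2,3/2]$. For $n<N$, $\|\sigma_{n+1}-\sigma_n\|\le\pi\gamma/b\le N^{-1/2}$.

*Regret.* Let $\zeta_n:=z_n-1/2-x_n/5$. Then
$$m(\sigma_n(t),z_n,t)=\zeta_n+x_n\big(\tfrac15-t(1-t)\big).$$
Since $\int_0^1t(1-t)\big(\frac15-t(1-t)\big)dt=0$, the integral $\int\sigma_n\,m\,dF$ contains no term in $x_n^2$. Lemma 3 therefore gives
$$\mathbb E\rho_N\le C\big(N^{-1/2}+\mathbb E|\langle\zeta_n\rangle|+\mathbb E|\langle\zeta_nx_n\rangle|+\mathbb E|\langle x_n\rangle|\big).$$
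The $\zeta_n$ are conditionally independent with mean zero, and $\mathbb E\langle x_n\rangle^2\le Cb\gamma^2/N\le C/N$. Hence $\mathbb E\rho_N\le CN^{-1/2}$.

*The lower bound.* Blocks are independent, so the data outside a block carry no information about its types. Given a block's sign, its observations are independent, with densities $1+O(\gamma)$ relative to the uniform distribution on $[1/2,3/2]\times\{0,1\}$. The Kullback–Leibler divergence between the two laws of a block is thus at most $Cb\gamma^2=Cc_0^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $c_0$ is small.

Fix $n$ with $|x_n|\ge\gamma/2$. The event $\{a_n\in[3/4,5/4]\}$ has probability at least $1/3$ under either sign. The two laws therefore have common mass at least $1/12$ on it. On this event, the types $t_+$ and $t_-$ that generate $a_n$ under the two signs lie in $[1/8,7/8]$ and satisfy
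$$t_--t_+=|x_n|\big(t_+(1-t_+)+t_-(1-t_-)\big)\ge c\gamma .$$
Every number $\hat t$ satisfies $(\hat t-t_+)^2+(\hat t-t_-)^2\ge(t_--t_+)^2/2$. Hence every estimator has $\mathbb E(\hat t_n-t_n)^2\ge c\gamma^2\ge cN^{-1/3}$. For large $N$, at least half of the periods satisfy $|x_n|\ge\gamma/2$. ∎

## B Details for Illustrative Examples

**Regularity of the logit game.** Let $a:=e^{-p/3}$ and $z:=1+e^{-p'/3}$, and let $t\in[-6,0]$ be minus the cost. Write $r:=z/a\ge e$. Then $u=(p+t)a/(a+z)$, and
$$X=\frac{z}{(a+z)^2},\qquad m=\frac1{a+z}\Big((p+t)\frac r{1+r}-3\Big).$$
At the highest action, $p=3$ and $p+t\le3$, so $m<0$. At the lowest action, $p=10$, $p+t\ge4$, and $r>3$, so $m>0$. Since $p+t\ge-3$ and $r>1+\sqrt2$,
$$(a+z)^2\,\partial_am=3-3r-\frac{2(p+t)r}{1+r}\le\frac{3(1+2r-r^2)}{1+r}<0 .$$
Finally, $\partial_a\{(a-a')X\}=z(z-a+2a')/(a+z)^3>0$. All these inequalities are strict on a compact set, and affine rescaling preserves their signs. Hence Assumption 2 and Definition 1 hold for some $L$.

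**The cycle.** Gradient ascent gives $\sigma_n(t)=t+y_n$ with $y_{n+1}=y_n+\eta_n(z_n-y_n)$. The function $y(s):=\frac12+\frac14(\cos s+\sin s)$ solves $y'=(1+\cos s)/2-y$. Thus
$$y_{n+1}-y(s_{n+1})=(1-\eta_n)(y_n-y(s_n))+O(\eta_n^2),$$
which implies $y_n-y(s_n)\to0$. This is (5). Fejér's theorem states that a sequence whose increments decrease to zero, and satisfy $n(s_{n+1}-s_n)\to\infty$, is equidistributed modulo any period. The covariance and the two mean squared errors in Section 4.4 are therefore averages over a uniform angle, and each equals $1/16$.
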